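\documentclass[fleqn,a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{[}{]}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cond}[1]{\ensuremath{\langle\mathbf{#1}\rangle}}

\title{Necessary and sufficient conditions for consistency of
data-driven goodness-of-fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data-driven tests of Neyman's type (NT-tests), in which the
number of components is chosen by a penalized selection rule. The known
master consistency theorem for these tests rests on an assumed large
deviation bound. We replace it by explicit criteria, most of which need
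only square integrable components. A selection rule gives a consistent
test for all systems of components if and only if the sum of the
reciprocal penalties tends to zero. For Schwarz's rule with $n^{\beta}$
candidate dimensions, the worst limiting probability of overfitting is
exactly $1-e^{-\beta}$, and for a given system this probability is
governed by the largest leverage in the sample. For the Legendre,
Hermite and Laguerre polynomials we remove all restrictions on the
growth of the dimension. The minimal penalty is identified through
Kolmogorov's integral test, under a fourth moment condition in general,
and for arbitrary dimension growth in the cosine case. Finally, adding
the empirical leverage to Schwarz's penalty makes the test consistent
for every system and every growth rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A smooth test of fit is built from the first $k$ functions of a fixed
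system, and much depends on the choice of $k$. In the original
construction of \cite{Neyman} this number is fixed in advance.
\cite{BickelRitov} and \cite{Ledwina} proposed to choose it from the
data, the latter by the rule of \cite{Schwarz}. \cite{KL} proved
consistency when the largest candidate dimension $d(n)$ grows with the
sample size $n$, \cite{IL} established asymptotic optimality, and
\cite{Kallenberg} examined other penalties.

\cite{Langovoy} placed these procedures in the class of data-driven
NT-tests, which also covers indirect and dependent observations, and
proved a master consistency theorem for the class (Theorem 3 there). Its
null part relies on a \emph{proper majorant}, that is, on a summable
bound for large deviations of the test statistics, which has to be
supplied separately in each problem. For independent observations the
majorant is derived there for bounded components, under a condition that
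forces $d(n)=o(\sqrt n)$. For Legendre polynomials and Schwarz's rule
the stated range is $d(n)=o(\{n/\log n\}^{1/3})$.

More is known in special situations. Extending the test of \cite{BBF}
for the circle, \cite{Jupp} proved that Schwarz's rule needs no bound on
the dimension when the components are Laplace eigenfunctions on a
compact manifold. His proof uses the fact that the sum of squares of the
first $k$ eigenfunctions is uniformly asymptotic to $k$. This property
fails for the Legendre, Hermite and Laguerre polynomials. Much lighter
penalties, involving an iterated logarithm, appear in adaptive testing:
see \cite{Fan} for Gaussian sequences and \cite{GL} for regression. In
the density model, \cite{FL} use histograms, wavelets and trigonometric
polynomials of dimension up to about $n^2$, and take null quantiles as
penalties. We are not aware of earlier necessary and sufficient
conditions for consistency with general components.

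\subsection{Main contributions}

Write $\Delta_n(k)$ for the excess of the penalty of the $k$-th model
over that of the first. Our main result is Theorem \ref{th:master}. It
answers four questions.

\emph{Which rules work for all systems of components?} Exactly those
with $\sum_{k=2}^{d(n)}1/\Delta_n(k)\to0$. Sufficiency extends to
dependent data. For Schwarz's rule the condition reads $d(n)=n^{o(1)}$,
so no polynomial growth rate is safe for all systems.

\emph{What decides consistency for a given system?} For Schwarz's rule
with any polynomial $d(n)$, and for many other rules, the test can fail
in one way only: a single observation has leverage large enough to
outweigh the penalty. We give a Poisson formula for the probability of
failure. A variant of the argument proves consistency for the Legendre,
Hermite and Laguerre systems with \emph{arbitrary} $d(n)$, whenever
$\Delta_n(k)\ge(1+\varepsilon)k$. This extends the conclusion of
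\cite{Jupp} to unbounded components and to the optimal linear order of
the penalty.

\emph{How light can the penalty be?} We approximate the whole sequence
of NT-statistics by a chi-square random walk, uniformly over all
penalties. For cosines the approximation holds when $d(n)=o(n^2)$ and
fails when $d(n)/n^2\to\infty$. It yields an integral test for
consistency, with the boundary at $k+(2+o(1))\sqrt{k\log\log k}$. For
cosines the integral test is valid for every $d(n)$.

\emph{Can the assumptions be avoided altogether?} For independent data
they can. After an explicit data-dependent correction of the penalty,
the test is consistent for every square integrable system and every
$d(n)$.

Several tools are borrowed. The splitting of a score statistic into
diagonal and off-diagonal parts is classical, and the off-diagonal part
is the statistic of \cite{FL}. The use of Chebyshev's inequality along a
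geometric grid of dimensions follows \cite{Jupp}. The link between order
selection tests and random walks is familiar from \cite{EH}. Our
Gaussian approximation uses Lindeberg's replacement method for
multilinear forms, as in \cite{Rotar} and \cite{MOO}. General Gaussian
approximations for vectors of degenerate $U$-statistics, with
logarithmic factors in the conditions, are given by \cite{IK}. We avoid
such factors by choosing a separate accuracy on each dyadic block of
dimensions.

\subsection{Paper outline}

Section \ref{sec:nt} recalls NT-statistics and introduces the leverage.
Selection rules are described in Section \ref{sec:sel}. Section
\ref{sec:alt} deals with alternatives, and Section \ref{sec:null}
contains the results under the null hypothesis. The consistency theorem
is stated in Section \ref{sec:master}. Four examples are followed
through the paper. Proofs are collected in the Appendix. The letter $C$
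denotes constants that may change from line to line; they are absolute
unless a dependence is indicated.

\section{NT-statistics}\label{sec:nt}

\subsection{Basic definitions: NT-statistics and leverage}

We observe $Y_1,\ldots,Y_n$ with values in a measurable space. These may
be noisy or transformed versions of the variables of interest. Under the
null hypothesis each $Y_i$ has a known law $P_0$, and we also write
$P_0$ and $E_0$ for null probabilities and expectations. \emph{Unless
stated otherwise, the observations are independent under the null
hypothesis.}

Let $l_1,l_2,\ldots$ be linearly independent elements of $L^2(P_0)$ with
mean zero. Put $l^{(k)}=(l_1,\ldots,l_k)$, and let $L_k$ be the inverse
of the null covariance matrix of $l^{(k)}(Y_1)$.

\begin{definition}\textbf{(NT-statistics and leverage).}
The NT-statistic of dimension $k$ \citep{Langovoy} is
\[
T_k=\Bigl\{\frac1{\sqrt n}\sum_{i=1}^n l^{(k)}(Y_i)\Bigr\}\,L_k\,
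\Bigl\{\frac1{\sqrt n}\sum_{i=1}^n l^{(k)}(Y_i)\Bigr\}^T .
\]
We call $V_k(y)=l^{(k)}(y)\,L_k\,l^{(k)}(y)^T$ the \emph{leverage} of the
point $y$.
\end{definition}

The Gram--Schmidt procedure turns $(l_j)$ into a centred orthonormal
sequence $(\phi_j)$, which we call the \emph{system} of the test. With
$Z_j=n^{-1/2}\sum_i\phi_j(Y_i)$ we have
\[
T_k=\sum_{j\le k}Z_j^2,\qquad V_k=\sum_{j\le k}\phi_j^2,\qquad E_0V_k=k .
\]
In particular, the eigenvalues of $L_k$ will play no role. For integers
$0\le a<b$ put
\[
h_{a,b}(x,y)=\sum_{a<j\le b}\phi_j(x)\phi_j(y),\qquad h_k=h_{0,k},\qquad
V_{a,b}(y)=h_{a,b}(y,y).
\]
Then $T_k=D_k+U_k$, where
\[
D_k=\frac1n\sum_{i=1}^nV_k(Y_i),\qquad
U_k=\frac1n\sum_{i\ne i'}h_k(Y_i,Y_{i'}),\qquad D_0=U_0=0 .
\]
By independence and orthonormality, the increments $\xi_j=U_j-U_{j-1}$
satisfy
\begin{equation}\label{eq:orth}
E_0\xi_j=0,\qquad E_0\xi_j\xi_{j'}=2(1-1/n)\,\mathbf 1\{j=j'\}.
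\end{equation}
No moments beyond the second are needed for (\ref{eq:orth}).

\subsection{Examples of NT-tests}

\noindent{\bf Example 1. Neyman's smooth tests.} For testing uniformity
on $[0,1]$ one takes the orthonormal Legendre polynomials. For testing
the standard exponential law one takes the Laguerre polynomials.
$\Box$\medskip

\noindent{\bf Example 2. Deconvolution.} Let $Y_i=X_i+e_i$, where the
noise $e_i$ is $N(0,1-\sigma^2)$, $0<\sigma<1$, and independent of
$X_i$. The hypothesis is that $X_i$ is $N(0,\sigma^2)$. Suppose that the
$j$-th score of the model for $X_i$ is a polynomial of degree $j$. The
score for $Y_i$ is its conditional expectation given $Y_i$, again a
polynomial of degree $j$. Hence $(\phi_j)$ is the Hermite system. Its
elements are unbounded, so results for bounded components do not apply.
$\Box$\medskip

\noindent{\bf Example 3. Cosine tests.} Here $P_0$ is uniform on $[0,1]$
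and $\phi_j(y)=\sqrt2\cos\pi jy$. $\Box$\medskip

\noindent{\bf Example 4. Dependent data.} Let $(Y_i)$ be stationary under
the null hypothesis, and let $r(m)$ be the maximal correlation between
$Y_1$ and $Y_{1+m}$. If $\sum_m r(m)<\infty$, then every system satisfies
\[
\cond{V}\qquad E_0Z_j^2\le v<\infty\quad\mbox{for all $j$ and $n$},
\]
with $v=1+2\sum_{m\ge1}r(m)$. For independent data $v=1$. $\Box$

\section{Data-driven tests and model selection}\label{sec:sel}

\subsection{Selection rules: definitions}

\begin{definition}\label{def:rule}\textbf{(Penalty and selection rules).}
Let $d(n)\to\infty$ be a sequence of integers. A \emph{penalty} is a
function $\pi(k,n)$, nondecreasing in $k$, such that
$\Delta_n(k)=\pi(k,n)-\pi(1,n)$ satisfies
\[
0<\Delta_n(2)\to\infty,\qquad \Delta_n(k)=o(n)\ \mbox{ for each fixed }k .
\]
The \emph{selection rule} $S$ is the smallest maximizer of
$T_k-\pi(k,n)$ over $1\le k\le d(n)$, and $T_S$ is the
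\emph{data-driven NT-statistic}. The \emph{corrected rule} $\widehat S$
is defined in the same way, with $\pi(k,n)+D_k$ in place of $\pi(k,n)$.
\end{definition}

The rule $S$ is the one studied by \cite{Langovoy}. The term $D_k$ in
$\widehat S$ is the trace of $L_k$ times the empirical second moment
matrix of $l^{(k)}$. It resembles the trace term that arises in
cross-validation, see \cite{Stone}.

The central quantity of this paper is the null probability of
overfitting,
\[
\alpha_n=P_0(S>1)=
P_0\bigl(T_k-T_1>\Delta_n(k)\mbox{ for some }2\le k\le d(n)\bigr).
\]
On the event $\{S>1\}$ we have $T_S>\Delta_n(2)\to\infty$, and on its
complement $T_S=T_1$. Therefore, under \cond{V},
\begin{equation}\label{eq:equiv}
T_S=O_{P_0}(1)\quad\Longleftrightarrow\quad\alpha_n\to0 .
\end{equation}
For independent observations, $\alpha_n\to0$ also implies that $T_S$ is
asymptotically $\chi^2_1$.

\subsection{Selection rules: examples}

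Schwarz's rule has $\Delta_n(k)=(k-1)\log n$. Lighter rules are given by
$\Delta_n(k)=A_n+(1+\varepsilon)k$ for $k\ge2$, and by
\begin{equation}\label{eq:lil}
\Delta_n(k)=A_n+k+\sqrt{2k}\,\psi(k),\qquad k\ge2 ,
\end{equation}
where $\psi$ is positive and nondecreasing. In both cases $(A_n)$ is
required to be \emph{admissible}, meaning that $0<A_n\to\infty$ and
$A_n=o(n)$.

\section{Data-driven NT-tests under alternatives}\label{sec:alt}

We call an alternative $P$ \emph{detectable} if the $Y_i$ are
identically distributed under $P$, not necessarily independent, and
\[
\cond{C}\qquad
\begin{array}{l}
\mbox{for some $K$, the functions $l_1,\ldots,l_K$ are $P$-integrable and}\\[2pt]
n^{-1}\sum_{i=1}^n l_K(Y_i)\to E_P\,l_K(Y_1)\ne0\ \mbox{ in probability.}
\end{array}
\]
This is the consistency condition of \cite{Langovoy}, combined with the
law of large numbers assumed there.

\begin{proposition}\label{pr:alt}
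Under every detectable alternative, $T_S\to\infty$ and
$T_{\widehat S}\to\infty$ in probability.
\end{proposition}

This simple fact needs no central limit theorem, no rate in the law of
large numbers and no bound on $d(n)$. All difficulties therefore lie on
the side of the null hypothesis.

\section{Data-driven NT-tests under the null hypothesis}\label{sec:null}

\subsection{The worst system}

Put
\[
H_n=\sum_{k=2}^{d(n)}\frac1{\Delta_n(k)},\qquad
H=\limsup_{n\to\infty}H_n\in[0,\infty].
\]
Some statements use the condition
\[
\cond{Q}\qquad \sum_{k=2}^{d(n)}\frac{k}{\Delta_n(k)^2}\to0 .
\]
For Schwarz's rule $H_n\sim\log d(n)/\log n$, and \cond{Q} means
$\log d(n)=o(\log^2n)$. Thus \cond{Q} allows every polynomial growth
rate.

\begin{theorem}\label{th:worst}
Fix a penalty and a sequence $d(n)$.
\begin{enumerate}
\item[(a)] Under \cond{V}, with arbitrary dependence, $\alpha_n\le vH_n$.
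\item[(b)] For independent uniform observations on $[0,1]$ there is a
system, not depending on $n$ and with each $\phi_j$ bounded, such that
$\limsup\alpha_n\ge1-e^{-H}$.
\item[(c)] For independent observations and under \cond{Q}, every system
satisfies $\limsup\alpha_n\le1-e^{-H}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For Schwarz's rule with $d(n)=\lceil n^\beta\rceil$, $\beta>0$, the
maximum of $\limsup\alpha_n$ over all systems is exactly $1-e^{-\beta}$.
For the worst system, no fixed critical value gives a smaller asymptotic
size. This also shows that the proper majorant, which enters Theorem 3
of \cite{Langovoy} through Theorem 2 of that paper, cannot simply be
dropped from the hypotheses.
\end{remark}

\subsection{A given system: the leverage criterion}

For $c>0$ define
\[
\Lambda_n(y)=\max_{2\le k\le d(n)}\frac{V_k(y)}{n\Delta_n(k)},\qquad
\nu_n(c)=n\,P_0\bigl(\Lambda_n(Y_1)>c\bigr).
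\]
So $\nu_n(1)$ is the expected number of observations whose own
contribution $V_k(Y_i)/n$ to some $T_k$ exceeds $\Delta_n(k)$.

When \cond{Q} fails but $\Delta_n(k)>k$, we use one of two conditions:
\[
\cond{L1}\qquad E_0\sup_k V_k/k<\infty,\ \mbox{ and $V_k/k$ converges
$P_0$-almost surely;}
\]
\[
\cond{L2}\qquad nP_0\Bigl(\max_{2\le k\le d(n)}
\frac{w_n(k)V_k(Y_1)}{n\Delta_n(k)}>c\Bigr)\to0\ \mbox{ for every }c>0,
\]
where
\[
w_n(k)=1+\frac{\log\log(k+1)}{\log\{\Delta_n(k)/k\}} .
\]

\begin{theorem}\label{th:lev}
The following statements hold for every system.
\begin{enumerate}
\item[(a)] For every $c>1$, $\ \alpha_n\ge1-e^{-\nu_n(c)}-o(1)$.
\item[(b)] Under \cond{Q}, for every $c\in(0,1)$,
$\ \alpha_n\le1-e^{-\nu_n(c)}+o(1)$.
\item[(c)] Suppose that, for some $\varepsilon>0$ and all large $n$,
\begin{equation}\label{eq:linear}
\Delta_n(k)\ge(1+\varepsilon)k,\qquad 2\le k\le d(n).
\end{equation}
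If \cond{L1} or \cond{L2} holds, then $\alpha_n\to0$.
\end{enumerate}
\end{theorem}

If \cond{Q} holds and $\nu_n(c)\to\nu(c)$ near $c=1$, with $\nu$
continuous at $1$, then (a) and (b) give the Poisson formula
$\alpha_n\to1-e^{-\nu(1)}$.

Part (c) contains Proposition 2 of \cite{Langovoy}. Indeed, for
nonnegative penalties the assumptions there give (\ref{eq:linear}) and
$\|V_{d(n)}\|_\infty=o(n)$. Since $w_n(k)/\Delta_n(k)$ is bounded under
(\ref{eq:linear}), condition \cond{L2} follows.

\begin{proposition}\label{pr:classical}
The Legendre and cosine systems satisfy \cond{L1}. Under
(\ref{eq:linear}), the Hermite and Laguerre systems satisfy \cond{L2}
for every sequence $d(n)$.
\end{proposition}

The corrected rule removes the influence of the leverage.

\begin{proposition}\label{pr:corr}
For every system, every $d(n)$ and every $n$,
\[
P_0(\widehat S>1)\le C\sum_{k=2}^{d(n)}\frac{\log^2k}{\Delta_n(k)^2}.
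\]
\end{proposition}

\subsection{Light penalties: Gaussian approximation}

When $\Delta_n(k)/k$ is close to $1$, the fluctuations of $T_k-k$
matter. Let $W_k=N_1^2+\cdots+N_k^2$, where the $N_j$ are independent
standard normal variables. We say that \cond{G} holds if there are
numbers $\gamma_n\to0$ such that, for all $0\le a<b\le d(n)$ and with
$m=b-a$,
\[
\cond{G}\qquad
\frac{E_0\,h_{a,b}(Y_1,Y_2)^4}{n^2m^2}
+\frac{m+\Var_0V_{a,b}(Y_1)}{nm}\le\gamma_n\sqrt{\frac m{d(n)}}\, .
\]

\begin{theorem}\label{th:gauss}
Under \cond{G}, for all real $x_2,\ldots,x_{d(n)}$,
\begin{multline*}
\bigl|P_0\bigl(T_k-T_1\le x_k,\ 2\le k\le d(n)\bigr)\\
-\Pr\bigl(W_k-W_1\le x_k,\ 2\le k\le d(n)\bigr)\bigr|\le C\gamma_n^{1/84}.
\end{multline*}
\end{theorem}

The exponent has not been optimized. A simple sufficient condition for
\cond{G} is
\begin{equation}\label{eq:kappa}
\kappa_n\,d(n)=o(n),\qquad\mbox{where }\ \kappa_n=\max_{j\le d(n)}E_0\phi_j^4 .
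\end{equation}
To see this, note that $E_0V_{a,b}^2\le\kappa_nm^2$ and, by the
Cauchy--Schwarz inequality, $E_0h_{a,b}^4\le(E_0V_{a,b}^2)^2$. The left
side of \cond{G} is thus at most $(\kappa_nm/n)^2+2\kappa_nm/n$.\medskip

\noindent{\bf Example 3 (continued). The range of the approximation.} For
cosines, $|h_{a,b}|\le2m$ and $E_0h_{a,b}^2=m$, so $E_0h_{a,b}^4\le4m^3$.
Also $V_{a,b}(y)-m=\sum_{a<j\le b}\cos2\pi jy$ has variance $m/2$. The
left side of \cond{G} is at most $4m/n^2+3/(2n)$. Hence \cond{G} holds
whenever $d(n)=o(n^2)$, with $\gamma_n=4d(n)/n^2+2\sqrt{d(n)}/n$. Larger
dimensions are covered by the next statement. Its second part shows that
the approximation fails if $d(n)/n^2\to\infty$. $\Box$

\begin{proposition}\label{pr:cos}
For the cosine system and all $n$,
\[
E_0\sup_{k\ge1}\frac{|T_k-k|}{\sqrt{\max(k,n^2)}}\le C .
\]
If $n\to\infty$ and $k/n^2\to\infty$, then $(T_k-k)/\sqrt k\to0$ in
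$P_0$-probability.
\end{proposition}

\section{Consistency theorem}\label{sec:master}

Following \cite{Langovoy}, we call a test \emph{consistent} if its
statistic is $O_{P_0}(1)$ and tends to infinity in probability under
every detectable alternative.

\begin{theorem}\label{th:master}
\textbf{(Consistency criteria for data-driven NT-tests.)}
Let the penalty and $d(n)$ be as in Definition \ref{def:rule}.
\begin{enumerate}
\item[(i)] The test based on $T_S$ is consistent for every $P_0$ and
every system if and only if $H_n\to0$. This condition is also sufficient
for dependent observations satisfying \cond{V}.

\item[(ii)] Fix a system. For consistency it is necessary that
$\nu_n(c)\to0$ for all $c>1$. Under \cond{Q} it is sufficient that
$\nu_n(c)\to0$ for some $c<1$. In particular, under \cond{Q} the tests
with penalties $c\pi$ are consistent for all $c>0$ if and only if
\[
\max_{i\le n}\ \max_{2\le k\le d(n)}\frac{V_k(Y_i)}{n\Delta_n(k)}\to0
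\quad\mbox{in $P_0$-probability.}
\]

\item[(iii)] The test is consistent under (\ref{eq:linear}) together
with \cond{L1} or \cond{L2}.

\item[(iv)] Assume either \cond{G}, or that the system is the cosine
system and $d(n)$ is arbitrary. The test with penalty (\ref{eq:lil}) is
consistent for all admissible $(A_n)$ if and only if
\begin{equation}\label{eq:test}
\sum_{k\ge2}\frac{\psi(k)}k\,e^{-\psi(k)^2/2}<\infty .
\end{equation}
If the series diverges, then for every system and every $d(n)$ there is
an admissible $(A_n)$ for which $\alpha_n\to1$.

\item[(v)] If $\sum_{k=2}^{d(n)}\log^2k/\Delta_n(k)^2\to0$, then the test
based on $T_{\widehat S}$ is consistent for every system. This holds for
every $d(n)$ when $\pi$ is Schwarz's penalty, and also when
$\Delta_n(k)=A_n+\sqrt k\log^2k$ with admissible $(A_n)$.
\end{enumerate}
For independent observations, each of these consistent test statistics
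is asymptotically $\chi_1^2$ under the null hypothesis.
\end{theorem}

\noindent{\bf Examples 1 and 2 (continued). No bound on the dimension.} By
(iii) and Proposition \ref{pr:classical}, the Legendre and Laguerre
tests and the Gaussian deconvolution test are consistent for every
$d(n)$, with Schwarz's rule or any other rule satisfying
(\ref{eq:linear}). By the last assertion of (iv), one cannot take
$\varepsilon=0$. $\Box$\medskip

\noindent{\bf Example 3 (continued). The minimal penalty.} Let
$\psi(k)^2=2\log\log k+\theta\log\log\log k$ for large $k$. Whatever
$d(n)$ is, the cosine test with penalty (\ref{eq:lil}) is consistent for
all admissible $(A_n)$ if and only if $\theta>3$. The same is true for
any system and any $d(n)$ that satisfy (\ref{eq:kappa}). $\Box$\medskip

\noindent{\bf Example 4 (continued). Consistency under dependence.} Let
$\sum r(m)<\infty$. By (i), Schwarz's rule is consistent for every system
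if $d(n)=n^{o(1)}$. The penalty $\Delta_n(k)=A_n+k\log^2k$, with
admissible $(A_n)$, gives a consistent test for every system and every
$d(n)$. $\Box$

\begin{remark}
Three limitations should be noted. Part (ii) does not decide the
boundary case $c=1$. When \cond{Q} fails, the sufficient condition
\cond{L2} carries the weight $w_n(k)$, of order at most $\log\log k$,
which is absent from the necessary condition. Finally, of the five parts
only (i) allows dependence under the null hypothesis.
\end{remark}

\section*{Appendix}

We write $d=d(n)$ and $\Delta=\Delta_n$. Four known results are used.

\begin{enumerate}
\item[(F1)] \emph{The Rademacher--Menshov inequality} \citep{KS}. For
orthogonal random variables $\zeta_2,\ldots,\zeta_d$,
\[
E\max_{k\le d}\Bigl(\sum_{j=2}^k\zeta_j\Bigr)^2\le
C\sum_{j=2}^d(\log j)^2E\zeta_j^2 .
\]

\item[(F2)] \emph{M\'oricz's inequality} \citep{Moricz}. Let $p>0$ and
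$q>1$. If $E|R_b-R_a|^p\le B(b-a)^q$ for all $0\le a<b\le N$, then
$E\max_{k\le N}|R_k-R_0|^p\le C_{p,q}BN^q$.

\item[(F3)] \emph{Chernoff's bound.} If $v_i\in[0,B]$ are independent and
$\sum Ev_i\le q<x$, then
$\Pr(\sum v_i\ge x)\le\exp[-\{x\log(x/q)-x+q\}/B]$.

\item[(F4)] \emph{Kolmogorov's integral test} \citep{Feller}. Let $R_k$
be the partial sums of i.i.d.\ variables with mean zero, variance one
and a finite third absolute moment, and let $\psi$ be positive and
nondecreasing. The probability that $R_k>\sqrt k\,\psi(k)$ infinitely
often is $0$ if (\ref{eq:test}) holds, and $1$ otherwise.
\end{enumerate}

\begin{proof}(Proposition \ref{pr:alt}).
Let $d\ge K$. Since $l_K$ lies in the span of $\phi_1,\ldots,\phi_K$, the
Cauchy--Schwarz inequality gives
\[
\frac{T_K}n\ge\frac{\{n^{-1}\sum_il_K(Y_i)\}^2}{E_0l_K^2},
\]
and the right side converges in probability to a positive constant. By
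the definition of the rules,
\[
T_S\ge T_K-\Delta(K),\qquad T_{\widehat S}\ge T_K-D_K-\Delta(K).
\]
Here $\Delta(K)=o(n)$. For $j\le K$ the variables $\phi_j(Y_i)$ are
identically distributed and integrable, so
$\max_i|\phi_j(Y_i)|=o_P(n)$ and $\sum_i|\phi_j(Y_i)|=O_P(n)$. Hence
$D_K=o_P(n)$, and both claims follow.
\end{proof}

We prove Theorem \ref{th:lev} before Theorem \ref{th:worst}, which
depends on it.

\begin{proof}(Theorem \ref{th:lev}).
\emph{Part (a).} Put $t=\Delta(2)^{1/4}$ and $c_n=(1+2/t)^2$. Since
$t\to\infty$ and $c_n\to1$, it is enough to show that
\begin{equation}\label{eq:lower}
\alpha_n\ge1-e^{-\nu_n(c_n)}-e^{-t}-(t+2)/t^2 .
\end{equation}
Let $\mathcal O=\{y:\Lambda_n(y)>c_n\}$ and $p=P_0(\mathcal O)$. We may
assume $p>0$. For $y\in\mathcal O$ let $k(y)$ be the least $k\ge2$ with
$V_k(y)>c_nn\Delta(k)$, and put
\[
g_y=V_{k(y)}(y)^{-1/2}\,h_{k(y)}(y,\cdot).
\]
This function has mean zero and variance one. If $Y_i\in\mathcal O$ and
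$k=k(Y_i)$, the Cauchy--Schwarz inequality gives
\[
\sqrt{T_k}\ge\frac1{\sqrt n}\sum_{i'=1}^ng_{Y_i}(Y_{i'})
=\sqrt{V_k(Y_i)/n}+R_i>\sqrt{\Delta(k)}+2t+R_i ,
\]
where $R_i=n^{-1/2}\sum_{i'\ne i}g_{Y_i}(Y_{i'})$, and we used
$\sqrt{\Delta(k)}\ge t^2$. If moreover $R_i\ge-t$ and $T_1\le t^2$, then
$T_k>\Delta(k)+T_1$, and so $S>1$.

Let $m=\min(n,\lceil t/p\rceil)$. The probability that none of
$Y_1,\ldots,Y_m$ lies in $\mathcal O$ is at most
$e^{-mp}\le e^{-np}+e^{-t}$. Since $E_0(R_i^2\mid Y_i)\le1$ on
$\{Y_i\in\mathcal O\}$, the probability that $Y_i\in\mathcal O$ and
$R_i<-t$ for some $i\le m$ is at most $mp/t^2\le(t+1)/t^2$. Finally,
$P_0(T_1>t^2)\le t^{-2}$. This proves (\ref{eq:lower}).

\emph{A reduction for (b) and (c).} Fix a small $\eta>0$ and put
$x=(1+\eta)^{-1}-\eta$. Group the indices $2\le k\le d$ according to the
interval $[(1+\eta)^r,(1+\eta)^{r+1})$, $r\in\mathbb Z$, that contains
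$\Delta(k)$. Let $\K$ consist of the largest index of each nonempty
group. Summing a geometric series, we get for $u>0$ and $s=1,2$
\begin{equation}\label{eq:geom}
\sum_{k\in\K,\ \Delta(k)\ge u}\Delta(k)^{-s}\le C_\eta u^{-s}.
\end{equation}
Since $T_k$ is nondecreasing in $k$, the event $S>1$ implies
$T_k>\Delta(k)/(1+\eta)$ for some $k\in\K$. Put
\[
v_{ik}=\frac{V_k(Y_i)}{n\Delta(k)},\qquad q_k=\frac k{\Delta(k)},
\]
so that $D_k/\Delta(k)=\sum_iv_{ik}$ has mean $q_k$. By (\ref{eq:orth}),
\[
P_0\bigl(U_k>\eta\Delta(k)\mbox{ for some }k\in\K\bigr)\le
\frac2{\eta^2}\sum_{k\in\K}\frac k{\Delta(k)^2}.
\]
The right side tends to zero under \cond{Q}. Under (\ref{eq:linear}) it
is at most $C_\eta/\Delta(2)$, by (\ref{eq:geom}). In both cases
\begin{equation}\label{eq:red}
\alpha_n\le P_0\Bigl(\sum_iv_{ik}>x\mbox{ for some }k\in\K\Bigr)+o(1).
\end{equation}

\emph{Part (b).} Choose $\eta$ so that $x-\eta\ge c$. For nonnegative
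numbers $v_i$,
\[
\Bigl(\sum_iv_i-\max_iv_i\Bigr)^2\le
\Bigl(\sum_iv_i\Bigr)\Bigl(\sum_iv_i-\max_iv_i\Bigr)
\le\sum_{i\ne i'}v_iv_{i'} .
\]
By independence and Markov's inequality,
\[
P_0\Bigl(\sum_iv_{ik}-\max_iv_{ik}>\eta\Bigr)\le q_k^2/\eta^2 .
\]
From $k^2\le2\sum_{j=2}^kj$ and (\ref{eq:geom}) we obtain
\[
\sum_{k\in\K}q_k^2\le2\sum_{j=2}^dj\sum_{k\in\K,\,k\ge j}\Delta(k)^{-2}
\le C_\eta\sum_{j=2}^d\frac j{\Delta(j)^2}\to0 .
\]
Since $v_{ik}\le\Lambda_n(Y_i)$, inequality (\ref{eq:red}) gives
\[
\alpha_n\le P_0\bigl(\max_i\Lambda_n(Y_i)>c\bigr)+o(1)
=1-(1-\nu_n(c)/n)^n+o(1).
\]
It remains to recall that $(1-\nu/n)^n-e^{-\nu}\to0$ uniformly in
$\nu\in[0,n]$.

\emph{Part (c).} Choose $\eta$ so that $(1+\eta)/(1+\varepsilon)<x$.

Assume \cond{L1}. By dominated convergence the limit of $V_k/k$ has mean
one, and $\Gamma=\sup_{k\ge m}V_k/k$ has mean less than $1+\eta$ for some
fixed $m$. Apply the law of large numbers to $\Gamma$ and to
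$V_1,\ldots,V_{m-1}$. With probability tending to one,
$D_k\le(1+\eta)k$ for all $k$. On this event $\sum_iv_{ik}<x$ for all
$k\in\K$, so $\alpha_n\to0$ by (\ref{eq:red}).

Assume \cond{L2}. There is $\theta>0$, depending only on $x$ and
$\varepsilon$, such that
\[
x\log(x/q)-x+q\ge\theta\log(1/q),\qquad 0<q\le1/(1+\varepsilon).
\]
Indeed, the left side divided by $\log(1/q)$ is continuous and positive
on this interval, and tends to $x$ as $q\to0$. Fix $0<c\le\theta/2$. With
probability tending to one, $v_{ik}\le c/w_n(k)$ for all $i$ and $k$. By
(F3) and the definition of $w_n$,
\[
P_0\Bigl(\sum_iv_{ik}\mathbf 1\{v_{ik}\le c/w_n(k)\}>x\Bigr)
\le q_k^{\,\theta w_n(k)/c}=\Bigl(\frac{q_k}{\log(k+1)}\Bigr)^{\theta/c}.
\]
We have $q_k<1$. By (\ref{eq:linear}) and (\ref{eq:geom}), the sum of
$q_k$ over $k\in\K\cap[2^j,2^{j+1})$ is at most $C_\eta$. Therefore
\[
\limsup_{n\to\infty}\alpha_n\le
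C_\eta\sum_{j\ge1}\{\log(2^j+1)\}^{-\theta/c}.
\]
Since $\log3>1$, the right side tends to zero as $c\to0$, by dominated
convergence.
\end{proof}

\begin{proof}(Theorem \ref{th:worst}).
\emph{Part (a).} If $S>1$, then for some $k$
\[
1<\frac1{\Delta(k)}\sum_{j=2}^kZ_j^2\le\sum_{j=2}^d\frac{Z_j^2}{\Delta(j)} .
\]
The last sum has mean at most $vH_n$, and Markov's inequality applies.

\emph{Part (b).} Assume $H>0$, and put $d_0=1$. Choose $n_1<n_2<\cdots$
inductively so that $d_m=d(n_m)$ is strictly increasing, $H_{n_m}\to H$,
and $\Delta_{n_m}(2)\ge m\,d_{m-1}$. The terms of $H_{n_m}$ with
$k\le d_{m-1}$ contribute at most $1/m$, so
\[
H'_m:=\sum_{d_{m-1}<j\le d_m}\frac1{\Delta_{n_m}(j)}\to H .
\]
Let $c_n$ be as in (\ref{eq:lower}). Put $p_1=1$ and
\[
p_j=\frac1{c_{n_m}^2\,n_m\,\Delta_{n_m}(j)}\le1,\qquad d_{m-1}<j\le d_m .
\]
Take independent random variables $\phi_j$ on $[0,1]$, where $\phi_j$
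assumes each of the values $\pm p_j^{-1/2}$ with probability $p_j/2$ and
is zero otherwise. They form a system.

Let $n=n_m$. If $\phi_j(y)\ne0$ for some $d_{m-1}<j\le d_m$, then
$\Lambda_n(y)\ge c_n^2>c_n$. Using $1-e^{-u}\ge u/(1+u)$, we find
\[
\nu_n(c_n)\ge n\Bigl\{1-\exp\Bigl(-\frac{H'_m}{c_n^2n}\Bigr)\Bigr\}
\ge\Bigl(\frac{c_n^2}{H'_m}+\frac1n\Bigr)^{-1}\to H .
\]
Now (\ref{eq:lower}) gives the claim.

\emph{Part (c).} Monotonicity of $\Delta$ gives
$n\Lambda_n\le\phi_1^2/\Delta(2)+\sum_{j=2}^d\phi_j^2/\Delta(j)$. Hence
$\nu_n(c)\le\{H_n+1/\Delta(2)\}/c$. Apply Theorem \ref{th:lev}(b) and let
$c\uparrow1$.
\end{proof}

\begin{proof}(Proposition \ref{pr:classical}).
The classical formulas below can be found in \cite{Szego}.

For cosines, $V_k\le2k$ and $V_k/k\to1$ on $(0,1)$.

For the Legendre system, $\phi_j(y)=\sqrt{2j+1}\,P_j(\cos\vartheta)$ with
$\cos\vartheta=2y-1$. Bernstein's inequality
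$P_j(\cos\vartheta)^2\le2/(\pi j\sin\vartheta)$ gives
$V_k(y)/k\le\{y(1-y)\}^{-1/2}$, which is integrable. Laplace's formula
states that, for fixed $\vartheta\in(0,\pi)$,
\[
P_j(\cos\vartheta)=\sqrt{\frac2{\pi j\sin\vartheta}}\,
\cos\{(j+\tfrac12)\vartheta-\tfrac\pi4\}+O(j^{-3/2}).
\]
It implies $V_k(y)/k\to2/(\pi\sin\vartheta)$. So \cond{L1} holds.

For the other two systems put $\phi_0=1$ and $r=k/(k+1)$. Then
$r^{-k}\le e$, and so $V_k\le e\sum_{j\ge0}r^j\phi_j^2$. Note also that
(\ref{eq:linear}) implies $w_n(k)/\Delta(k)\le C_\varepsilon k^{-1/2}$.
It therefore suffices to find a function $\Psi$ with
\[
V_k\le C\sqrt k\,\Psi\ \mbox{ for all }k,\qquad
tP_0(\Psi(Y_1)>t)\to0\ \mbox{ as }t\to\infty .
\]

In the Hermite case, Mehler's formula
\[
\sum_{j\ge0}r^j\phi_j(y)^2=(1-r^2)^{-1/2}\exp\{ry^2/(1+r)\}
\]
allows us to take $\Psi(y)=e^{y^2/2}$. The normal tail bound gives
$P_0(\Psi>t)=O(t^{-1}(\log t)^{-1/2})$.

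In the Laguerre case, the Hille--Hardy formula reads
\[
\sum_{j\ge0}r^j\phi_j(y)^2=\frac1{1-r}\exp\Bigl(-\frac{2ry}{1-r}\Bigr)
I_0\Bigl(\frac{2y\sqrt r}{1-r}\Bigr).
\]
Here $I_0(z)=\pi^{-1}\int_0^\pi e^{z\cos u}du\le e^zz^{-1/2}$, because
$1-\cos u\ge2u^2/\pi^2$. Since $2(\sqrt r-r)/(1-r)\le1$, we may take
$\Psi(y)=e^y/\sqrt y$. For large $t$, the inequality $\Psi(y)>t$ forces
$y<e^2t^{-2}$ or $e^y>t\sqrt{\log t}$. So again
$P_0(\Psi>t)=O(t^{-1}(\log t)^{-1/2})$.
\end{proof}

\begin{proof}(Proposition \ref{pr:corr}).
The event $\widehat S>1$ means that $\sum_{j=2}^k\xi_j>\Delta(k)$ for
some $2\le k\le d$. Since $\Delta$ is nondecreasing, summation by parts
gives
\[
\Bigl|\sum_{j=2}^k\xi_j\Bigr|\le2\Delta(k)\max_{2\le m\le d}
\Bigl|\sum_{j=2}^m\frac{\xi_j}{\Delta(j)}\Bigr| .
\]
The claim follows from (\ref{eq:orth}), (F1) and Chebyshev's inequality.
\end{proof}

The next two proofs need a standard moment bound, which we derive for
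completeness. For a symmetric kernel $h$ write
$U(h)=n^{-1}\sum_{i\ne i'}h(Y_i,Y_{i'})$.

\begin{lemma}\label{lem:four}
Let $E_0h^4<\infty$ and $E_0h(x,Y_1)=0$ for almost all $x$. Put
$g(x)=E_0h(x,Y_1)^2$. Then
\[
E_0U(h)^4\le C\bigl\{(E_0g)^2+n^{-1}E_0g^2+n^{-2}E_0h^4\bigr\}.
\]
\end{lemma}

\begin{proof}
Expand the fourth power, and view each term as a multigraph with four
edges on the indices involved. A term with a vertex of degree one has
mean zero. The remaining graphs on four vertices are two disjoint double
edges and the four-cycle. By the Cauchy--Schwarz inequality their means
are at most $(E_0g)^2$. On three vertices there remain two adjacent
double edges, and a triangle with one edge doubled. Their means are at
most $E_0g^2$; for the triangle use $2|uv|\le u^2+v^2$ on the two single
edges. On two vertices the mean is $E_0h^4$. There are at most $Cn^s$
terms with $s$ vertices, and the lemma follows.
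\end{proof}

\begin{proof}(Theorem \ref{th:gauss}).
We may assume $\gamma_n\le1$. The system $\phi_2,\ldots,\phi_d$ inherits
\cond{G}. After renumbering, it is therefore enough to compare
\[
\Phi(x)=P_0(T_k-k\le x_k,\ k\le d)\quad\mbox{and}\quad
\Phi^*(x)=\Pr(W_k-k\le x_k,\ k\le d)
\]
for $x\in\R^d$. Put $\rho_m=\gamma_n\sqrt{m/d}$. By \cond{G},
$1/n\le\rho_m\le1$ for $1\le m\le d$.

Let $X_i=(\phi_j(Y_i))_{j\le d}$. Let $X_1^*,\ldots,X_n^*$ be independent
standard normal vectors in $\R^d$, independent of the $X_i$. Define
$T_k^*,D_k^*,U_k^*$ from the $X_i^*$ in the same way as $T_k,D_k,U_k$ are
defined from the $X_i$. Then $(T_k^*)_{k\le d}$ has the law of
$(W_k)_{k\le d}$. For the normal vectors $Eh_{a,b}^4\le9m^2$ and
$\Var V_{a,b}=2m$, so they satisfy \cond{G} with $12\rho_m$ on the right
side.

\emph{Step 1: discretization.} Lemma \ref{lem:four}, with $g=V_{a,b}$,
and \cond{G} give
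\[
E_0(U_b-U_a)^4\le Cm^2,\qquad
E_0(D_b-D_a-m)^2\le\gamma_nd^{-1/2}m^{3/2},
\]
where $m=b-a$. By (F2),
\begin{equation}\label{eq:max}
E_0\max_{a\le k\le b}(U_k-U_a)^4\le Cm^2,\qquad
E_0\max_{k\le b}(D_k-k)^2\le Cb\rho_b .
\end{equation}
The same bounds hold for $U^*$ and $D^*$.

For $j\ge0$ with $2^j\le d$, let $J_j$ be the set of integers in
$[2^j,2^{j+1})\cap[1,d]$, and put
\[
\delta_j=\rho_{2^j}^{1/42},\qquad s_j=\delta_j2^{j/2}.
\]
The $\delta_j$ form a geometric progression, so
\begin{equation}\label{eq:delta}
\sum_j\delta_j\le\sum_j\delta_j^{1/2}\le C\gamma_n^{1/84}.
\end{equation}
Split $J_j$ into at most $2\delta_j^{-5}$ intervals $I$ of integers with
$\max I-\min I\le\delta_j^52^j$. For such an interval write $k_I=\min I$
and $s_I=s_j$. Let $B$ be the event that
\[
|T_k-k-U_{k_I}|\le s_I\quad\mbox{for all $I$ and all $k\in I$},
\]
and define $B^*$ likewise. By (\ref{eq:max}) and Markov's inequality,
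each of these two events fails with probability at most
\[
C\sum_j\Bigl\{\delta_j^{-5}\,\frac{(\delta_j^52^j)^2}{s_j^4}
+\frac{2^j\rho_{2^j}}{s_j^2}\Bigr\}\le C\sum_j\delta_j .
\]

\emph{Step 2: replacement.} Fix a smooth function $f:\R\to[0,1]$ that
equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$x_I=\min_{k\in I}x_k$ and
\[
F(u)=\prod_If\Bigl(\frac{u_I-x_I}{s_I}\Bigr).
\]
By Leibniz's rule, the third derivative of $t\mapsto F(u+tz)$ is bounded
by $C(\sum_I|z_I|/s_I)^3$.

Replace the $X_i$ by the $X_i^*$ one at a time. Write
$\langle\cdot,\cdot\rangle_k$ and $|\cdot|_k$ for the scalar product and
the norm formed from the first $k$ coordinates. At step $i$, the vector
of off-diagonal sums at the points $k_I$ changes from $u+z(X_i)$ to
$u+z(X_i^*)$, where
\[
z_I(X)=2n^{-1}\langle X,R\rangle_{k_I}.
\]
Here $R$ is the sum of the other $n-1$ current vectors, and $u$ depends
only on those vectors. Given them, $z(X_i)$ and $z(X_i^*)$ have the same
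mean and covariance. Taylor's formula and Minkowski's inequality bound
the change in the mean of $F$ by
\begin{equation}\label{eq:swap}
C\max_{X\in\{X_i,X_i^*\}}\Bigl(\sum_I\|z_I(X)\|_3/s_I\Bigr)^3 .
\end{equation}

Let $X\in\{X_i,X_i^*\}$ and $k=k_I$. Then $Ez_I(X)^2\le4k/n$. Given $X$,
the variable $\langle X,R\rangle_k$ is a sum of independent centred
terms, each with variance $|X|_k^2$. Hence
\[
E\langle X,R\rangle_k^4\le3n^2E|X|_k^4+n\max_{X'}E\langle X,X'\rangle_k^4,
\]
where $X'$ runs over the summands of $R$. By \cond{G} and $n\rho_k\ge1$,
both kinds of vectors satisfy
$E|X|_k^4\le k^2+12nk\rho_k\le13nk^2\rho_k$. If neither $X$ nor $X'$ is
starred, then $E\langle X,X'\rangle_k^4\le n^2k^2\rho_k$ by \cond{G}. If
one of them is starred, this moment equals three times the fourth moment
of the norm of the other. Altogether $Ez_I(X)^4\le Ck^2\rho_k/n$, and
\[
E|z_I(X)|^3\le\{Ez_I(X)^2\,Ez_I(X)^4\}^{1/2}\le Ck^{3/2}\rho_k^{1/2}/n .
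\]
For $I\subset J_j$ this means $\|z_I(X)\|_3/s_I\le Cn^{-1/3}\delta_j^6$.
Thus (\ref{eq:swap}) is at most $Cn^{-1}(\sum_j\delta_j)^3$. Summing over
$i$, we obtain
\[
\bigl|EF\bigl((U_{k_I})_I\bigr)-EF\bigl((U^*_{k_I})_I\bigr)\bigr|
\le C\Bigl(\sum_j\delta_j\Bigr)^3\le C\sum_j\delta_j .
\]

\emph{Step 3: comparison.} Define $\bar s\in\R^d$ by $\bar s_k=s_j$ for
$k\in J_j$. If $B$ occurs and $T_k-k\le x_k$ for all $k$, then
$U_{k_I}\le x_I+s_I$ for all $I$, and so $F((U_{k_I})_I)=1$. If $B^*$
occurs and $F((U^*_{k_I})_I)>0$, then $T_k^*-k\le x_k+3\bar s_k$ for all
$k$. Steps 1 and 2 therefore give
$\Phi(x)\le\Phi^*(x+3\bar s)+C\sum_j\delta_j$. The same argument applies
with the two samples interchanged and $x-3\bar s$ in place of $x$. Hence
\begin{equation}\label{eq:sandwich}
\Phi^*(x-3\bar s)-C\sum_j\delta_j\le\Phi(x)\le
\Phi^*(x+3\bar s)+C\sum_j\delta_j .
\end{equation}
For every $y\in\R^d$,
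\[
\Phi^*(y+3\bar s)-\Phi^*(y)\le
\sum_j\Pr\Bigl(0<\max_{k\in J_j}(W_k-k-y_k)\le3s_j\Bigr).
\]
The maximum over $J_j$ is the sum of $W_{2^j}$ and a variable independent
of it. The $\chi^2_m$ density is at most $Cm^{-1/2}$ for $m\ge2$, and the
$\chi_1^2$ law gives mass at most $C\sqrt s$ to any interval of length
$s$. So the $j$-th term is at most $C\delta_j^{1/2}$. Together with
(\ref{eq:sandwich}) and (\ref{eq:delta}), this proves the theorem.
\end{proof}

\begin{proof}(Proposition \ref{pr:cos}).
We use the bound $|\sum_{j\le k}\cos j\vartheta|\le
\min(k,|\sin(\vartheta/2)|^{-1})$. It gives
$|V_k(y)-k|\le\sqrt{k/\sin\pi y}$, whence
\begin{equation}\label{eq:diag}
E_0\sup_k|D_k-k|/\sqrt k\le C .
\end{equation}
Next, $h_k(x,y)=\sum_{j\le k}\{\cos\pi j(x-y)+\cos\pi j(x+y)\}$. For
$x,y\in[0,1]$ we have
$\sin\{\pi(x+y)/2\}\ge\sin(\pi|x-y|/2)\ge|x-y|$. Therefore
\begin{equation}\label{eq:kernel}
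|h_k(x,y)|\le2\min(k,|x-y|^{-1}).
\end{equation}
We claim that, for every integer $M\ge1$,
\begin{equation}\label{eq:claim}
E_0\max_{k\le Mn^2}|U_k|\le CnM^{1/4}.
\end{equation}

For $m=b-a\le n^2$, Lemma \ref{lem:four} and the bounds $V_{a,b}\le2m$
and $E_0h_{a,b}^4\le4m^3$ give $E_0(U_b-U_a)^4\le Cm^2$. By (F2), the
oscillation of $U_k$ between two consecutive multiples of $n^2$ has
fourth moment at most $Cn^4$. The largest of the first $M$ such
oscillations thus has mean at most $CnM^{1/4}$. It remains to treat
$k\in\{n^2,2n^2,\ldots,Mn^2\}$.

Write $h_k=h_k'+h_k''$, where $h_k'=h_k\mathbf 1\{|x-y|>n^{-2}\}$. Put
\[
\Pi h(x,y)=h(x,y)-E_0h(x,Y_1)-E_0h(Y_1,y)+E_0h(Y_1,Y_2).
\]
Since $\Pi h_k=h_k$, we have $U_k=U(\Pi h_k')+U(\Pi h_k'')$.

By (\ref{eq:kernel}), $|h_k'|\le2n^2$ and $E_0h_k'(x,Y_1)^2\le8n^2$ for
all $x$. By Jensen's inequality $\Pi h_k'$ satisfies the same bounds up
to constant factors. Lemma \ref{lem:four} gives
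$E_0U(\Pi h_k')^4\le Cn^4$. So the maximum of $|U(\Pi h'_k)|$ over the
$M$ values of $k$ has mean at most $CnM^{1/4}$.

All $|h_k''|$ with $k\le Mn^2$ are dominated by the single function
\[
2\min(Mn^2,|x-y|^{-1})\,\mathbf 1\{|x-y|\le n^{-2}\},
\]
whose integral over the unit square is at most $4(1+\log M)$. Hence
$E_0\max_k|U(\Pi h_k'')|\le16n(1+\log M)$. This proves (\ref{eq:claim}).

Taking $M=2^r$ in (\ref{eq:claim}) and summing over $r\ge0$, we get
\[
E_0\sup_k\frac{|U_k|}{\sqrt{\max(k,n^2)}}\le C\sum_{r\ge0}2^{-r/4}\le C .
\]
With (\ref{eq:diag}) this gives the first assertion. If $k/n^2\to\infty$,
then (\ref{eq:claim}) gives $E_0|U_k|=o(\sqrt k)$. Since
$\Var_0D_k=k/(2n)$, the second assertion follows.
\end{proof}

\begin{proof}(Theorem \ref{th:master}).
By Proposition \ref{pr:alt} and (\ref{eq:equiv}), the test based on $T_S$
is consistent if and only if $\alpha_n\to0$.

Part (i) follows from Theorem \ref{th:worst}(a) and (b). The first two
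claims of (ii) follow from Theorem \ref{th:lev}(a) and (b). For the last
claim, note that replacing $\pi$ by $c\pi$ preserves \cond{Q} and
replaces $\nu_n(u)$ by $\nu_n(cu)$. Moreover, $\nu_n(u)\to0$ for all
$u>0$ if and only if $\max_i\Lambda_n(Y_i)\to0$ in probability. Part
(iii) is Theorem \ref{th:lev}(c).

We turn to (iv). Suppose first that (\ref{eq:test}) holds. By (F4),
\[
\sup_{k\ge2}\{W_k-k-\sqrt{2k}\,\psi(k)\}<\infty\quad\mbox{almost surely}.
\]
Since $A_n\to\infty$, the probability that $W_k-W_1>\Delta(k)$ for some
$k\ge2$ tends to zero. Under \cond{G}, Theorem \ref{th:gauss} now gives
$\alpha_n\to0$.

Consider the cosine system with arbitrary $d$. Condition (\ref{eq:test})
forces $\psi(k)\to\infty$. Put $\omega_n=\min\{n,\psi(n)\}$ and
$d'=\lceil n^2/\omega_n\rceil$, so that $n\le d'=o(n^2)$. The dimensions
$k\le\min(d,d')$ are covered by the previous paragraph, because \cond{G}
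holds for them. For $k>d'$ and large $n$ we have
$\max(k,n^2)\le\omega_nk$. Proposition \ref{pr:cos} then gives
\[
\sup_{k>d'}\frac{|T_k-k|}{\sqrt{2k}\,\psi(k)}
=O_{P_0}\Bigl(\frac{\sqrt{\omega_n}}{\psi(n)}\Bigr)=o_{P_0}(1).
\]
So again $\alpha_n\to0$.

Suppose now that the series diverges, and let the system and $d(n)$ be
arbitrary. Put $R=\limsup_k\{W_k-k-\sqrt{2k}\,\psi(k)\}$. By (F4),
$R\ge0$ almost surely. By the Hewitt--Savage law, $R$ is almost surely
constant. It is also the sum of $W_1$ and a variable independent of
$W_1$, so the constant cannot be finite. Thus $R=\infty$. Consequently,
for each fixed $A$,
\[
\lim_{m\to\infty}\Pr\Bigl(\max_{2\le k\le m}
\{W_k-W_1-k-\sqrt{2k}\,\psi(k)\}>A\Bigr)=1 .
\]
For fixed $m$, the vector $(T_1,\ldots,T_m)$ converges in law to
$(W_1,\ldots,W_m)$. Since $d(n)\to\infty$, it follows that
\[
\lim_{n\to\infty}P_0\Bigl(\max_{2\le k\le d(n)}
\{T_k-T_1-k-\sqrt{2k}\,\psi(k)\}>A\Bigr)=1
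\]
for each fixed $A$. By a diagonal argument the same is true for a
sequence $A=A_n$ that tends to infinity slowly enough. Such a sequence
can be taken admissible, and for it $\alpha_n\to1$. This proves (iv).

Part (v) follows from Propositions \ref{pr:alt} and \ref{pr:corr}. For
Schwarz's penalty the sum in (v) is at most $C/\log^2n$. For the second
penalty it tends to zero by dominated convergence, since
$\sum_{k\ge2}(k\log^2k)^{-1}<\infty$.

In all consistent cases the test statistic equals $T_1$ with null
probability tending to one. For independent observations, the central
limit theorem gives the $\chi_1^2$ limit.
\end{proof}

\end{document}
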